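\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{array}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\VMCAP}{VMCAP}
\DeclareMathOperator{\MIX}{VMMIX}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Available space for two flavors of multi-NUMA virtual machines: a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gudkov, Ponomareva and Pospelov gave closed-form expressions for VMCAP, the number of multi-NUMA virtual machines of one flavor that fit into a partially occupied server. Summing these expressions gives the exact capacity of a cluster. We determine how far this extends to two flavors with a common virtual topology. Fix any physical and virtual topology, and let all numbers be given in binary. If VMCAP can be written with $\min$ and $+$ using each node capacity at most once, then the same expression, evaluated on polygons, describes all mixed orders that fit and yields a polynomial-time algorithm. For every other pair of topologies, deciding whether a mixed order fits into a cluster is NP-complete as soon as there are two resources, such as CPU and RAM. Of the seven practical pairs for which formulas were derived, three are easy and four are hard. The bound on the number of resources is sharp: with one resource we give a polynomial-time algorithm for every fixed pair of topologies.
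\end{abstract}

\section{Introduction}\label{section:introduction}

A large server consists of several physical NUMA (pNUMA) nodes, each with its own cores and memory, joined by point-to-point links. A large virtual machine (VM) likewise consists of several virtual NUMA (vNUMA) nodes. These must be placed on distinct pNUMA nodes so that virtual links are mapped to physical ones. The \textit{flavor} of a VM specifies its virtual topology and the resources needed by each vNUMA node.

Gudkov, Ponomareva and Pospelov \cite{gpp} introduced the function $\VMCAP$, which counts the additional VMs of one flavor that a server can accept. They found short exact formulas for seven pairs of topologies used in practice. The capacity of a cluster for one flavor is then a sum of such formulas, one per server.

Different flavors, however, compete for the same free space. The first question beyond \cite{gpp} is therefore whether $X$ VMs of one flavor and $Y$ VMs of another fit \emph{together}. It arises in several ways:
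\begin{itemize}
\item A dashboard reports capacities $\nu_1$ and $\nu_2$ for the two flavors. One would like to accept every order with $X/\nu_1+Y/\nu_2\le1$.
\item Space has been promised for $Y$ VMs of the second flavor, and the capacity left for the first one is wanted.
\item $Y$ identical running VMs may be migrated, all others are pinned, and the sum of $\VMCAP$ for a target flavor is to be maximized. This is the simplest form of the reorganization problem that motivates \cite{gpp}.
\end{itemize}

A small example shows that the single-flavor formulas do not answer the question. Take three pairwise linked pNUMA nodes with free (CPU, RAM) equal to
\begin{equation}\label{formula:example}
(4,6),\qquad(6,4),\qquad(3,3),
\end{equation}
and two 2-vNUMA flavors that need $(2,3)$ and $(3,2)$ per node. Two VMs of either flavor fit. One VM of each flavor does not, because the two VMs would share a node and need $(5,5)$ there.

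In this article we find all pairs of topologies on which this can happen, and we show that on each of them it makes the exact problem NP-complete. The criterion is the form of the single-flavor formula. If $\VMCAP$ has an expression in $\min$ and $+$ with no repeated variable, then this expression extends to two flavors and any number of resources. Otherwise two flavors and two resources suffice to encode Subset Sum, so no exact formula for a cluster can be evaluated in polynomial time unless $\mathrm{P}=\mathrm{NP}$. The hard side includes 2-vNUMA VMs on fully connected 4-pNUMA servers. We also show that with one resource every fixed pair of topologies is tractable. These results concern flavors with the same virtual topology. For different virtual topologies we prove hardness under a simple condition that already holds on dual-socket servers. All hardness results assume that numbers are written in binary.

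\section{Formal definition}\label{section:formal}

Let $G$ be the pNUMA graph and $g$ the vNUMA graph, where $g=K_1$ is allowed. A \textit{placement} is the vertex set of a subgraph of $G$ isomorphic to $g$. We write $\cP=\cP(G,g)$ for the family of placements and assume that it is not empty. For $b\in\Z_{\ge0}^{V(G)}$, the value $\VMCAP(G,g,b)$ is the largest size of a multiset of placements that covers each vertex $v$ at most $b_v$ times.

A \textit{cluster} consists of $s$ servers with topology $G$ and $r$ resources. Node $v$ of server $i$ has free resources $c_{iv}\in\Z_{\ge0}^r$. Each vNUMA node of flavor $j\in\{1,2\}$ demands a non-zero vector $d_j\in\Z_{\ge0}^r$. An \textit{allocation} puts $x_{iS}$ VMs of flavor~1 and $y_{iS}$ VMs of flavor~2 on placement $S$ of server $i$, subject to
\begin{align}
&\sum_{S\in\cP:\,v\in S}\left(x_{iS}d_1+y_{iS}d_2\right)\le c_{iv}&&\forall i,v,\label{formula:ilp}\\
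&x_{iS},\,y_{iS}\in\Z_{\ge0}&&\forall i,S.\notag
\end{align}
The \textit{region} $R$ of the cluster is the set of totals $\sum_{i,S}(x_{iS},y_{iS})$ over all allocations. An order $(X,Y)$ \textit{fits} if it belongs to $R$. The region is finite and down-closed in $\Z_{\ge0}^2$. It is the Minkowski sum $R_1+\dots+R_s$ of the regions of the servers.

\begin{definition}
For fixed $G$, $g$ and $r$, the problem $\MIX(G,g,r)$ is to decide whether $(X,Y)$ fits, given $d_1$, $d_2$, all $c_{iv}$, $X$ and $Y$ in binary.
\end{definition}

An allocation is a certificate, so the problem is in NP. Maximizing $X$ for a given $Y$ reduces to it by binary search. For a single server, (\ref{formula:ilp}) has a constant number of variables. Lenstra's algorithm \cite{lenstra} therefore tests membership in $R_i$, and maximizes a linear function over the allocations of server $i$, in polynomial time.

Let $\nu_j$ be the sum of $\VMCAP$ over the servers, where $b_v$ is the number of copies of $d_j$ that fit into node $v$. The \textit{interpolation rule} asserts that every integer point of the triangle with vertices $(0,0)$, $(\nu_1,0)$, $(0,\nu_2)$ fits. We call a set $A\subseteq\Z^2$ \textit{convex} if $A=\Z^2\cap\conv A$. A convex region satisfies the interpolation rule.

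\begin{definition}
The pair $(G,g)$ is \textit{read-once} if $\VMCAP(G,g,b)$ equals an expression built from the variables $b_v$ with $\min$ and $+$ in which no variable occurs twice.
\end{definition}

\begin{theorem}\label{theorem:dichotomy}
Fix $G$ and $g$.
\begin{enumerate}
\item If $(G,g)$ is read-once, then for every $r$ the region of every cluster is convex, and its convex hull can be computed in polynomial time. Thus the interpolation rule holds and $\MIX(G,g,r)$ is in P.
\item Otherwise $\MIX(G,g,r)$ is NP-complete for every $r\ge2$. Moreover, for $r=2$ there is a server with $\nu_1=\nu_2=2$ into which $(1,1)$ does not fit, and for every $s$ there is a cluster of $s$ servers whose region is not a union of fewer than $2^s$ convex sets.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theorem:one}
$\MIX(G,g,1)$ is in P for all fixed $G$ and $g$.
\end{theorem}

\begin{table*}[t]
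\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|c|c|}
\hline
$G$&$g$&Read-once formula from \cite{gpp}, or obstruction from Lemma \ref{lemma:minors}&$r=1$&$r\ge2$\\
\hline
$C_4$&$K_2$&$\min(b_1+b_3,\ b_2+b_4)$&P&P\\
$K_4$&$K_2$&$\cJ_2$: delete a vertex&P&NP-complete\\
$K_4$&$K_3$&$\cJ_2$: contract a vertex&P&NP-complete\\
$CQ_3$&$K_2$&$\cL$: keep four consecutive vertices of a chordless 5-cycle, delete the rest&P&NP-complete\\
$CQ_3$&$C_4$&$\min\bigl(\min(b_1,b_2)+\min(b_5,b_6),\ \min(b_3,b_4)+\min(b_7,b_8)\bigr)$&P&P\\
$Q_{3,3}$&$K_2$&$\min(b_1+b_3+b_5+b_7,\ b_2+b_4+b_6+b_8)$&P&P\\
$Q_{3,3}$&$C_4$&$\cJ_2$: contract one side of the bipartition, delete a vertex of the other&P&NP-complete\\
\hline
\end{tabular}
\vspace{0.5em}
\caption{Complexity of $\MIX(G,g,r)$ for the seven pairs of \cite{gpp}. $CQ_3$ is the crossed cube, and $Q_{3,3}\cong K_{4,4}$ is the enhanced cube.}
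\label{table:pairs}
\end{table*}

Table \ref{table:pairs} applies the theorems to the pairs studied in \cite{gpp}. Sections \ref{section:easy} and \ref{section:hard} prove the two parts of Theorem \ref{theorem:dichotomy}, and section \ref{section:one} proves Theorem \ref{theorem:one}. Section \ref{section:shapes} treats flavors with different vNUMA graphs.

\section{\texorpdfstring{$\MIX(G,g,r)$}{VMMIX(G,g,r)} for read-once pairs}\label{section:easy}

With two flavors, the number $b_v$ that describes a node with free resources $c_v$ is replaced by the convex down-closed set
\[
B_v=\{(x,y)\in\Z_{\ge0}^2:\ xd_1+yd_2\le c_v\}.
\]
We will substitute these sets into a read-once formula, reading $+$ as Minkowski sum and $\min$ as intersection. Intersection clearly preserves convexity. The next lemma shows that addition does too. It is a geometric form of the known tractability of two job types on independent machines \cite{mss}.

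\begin{lemma}\label{lemma:sum}
If $A,A'\subseteq\Z_{\ge0}^2$ are finite, non-empty, down-closed and convex, then so is $A+A'$.
\end{lemma}

\begin{proof}
Only convexity needs an argument. The polygons $\conv A$ and $\conv A'$ are bounded from above by concave piecewise linear functions $f$ and $f'$. Their breakpoints, among which we count the endpoints, are integer points.

Let $(X,Y)$ be an integer point of $\conv(A+A')=\conv A+\conv A'$. Then $Y\le\max_\xi\,(f(\xi)+f'(X-\xi))$. The maximum is attained at some $\xi$ where one of the two functions is at a breakpoint. This $\xi$ is an integer, and so is one of the two summands. Hence $Y\le\lfloor f(\xi)\rfloor+\lfloor f'(X-\xi)\rfloor$. By convexity, $(\xi,\lfloor f(\xi)\rfloor)\in A$ and $(X-\xi,\lfloor f'(X-\xi)\rfloor)\in A'$. Since $A+A'$ is down-closed, it contains $(X,Y)$.
\end{proof}

A \textit{clutter} is a family of sets none of which contains another. The family $\cP$ is a clutter because its members have equal size. The definitions of $\VMCAP$, allocations and regions make sense for any clutter of non-empty sets.

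To a read-once expression $F$ we associate a clutter $\cP_F$ as follows:
\begin{align*}
\cP_{b_v}&=\{\{v\}\},\\
\cP_{F+F'}&=\cP_F\cup\cP_{F'},\\
\cP_{\min(F,F')}&=\{S\cup S':\ S\in\cP_F,\ S'\in\cP_{F'}\}.
\end{align*}

\begin{lemma}\label{lemma:lift}
Let $F$ be a read-once expression. Then $\VMCAP(G,g,b)=F(b)$ for all $b$ if and only if $\cP(G,g)=\cP_F$. In this case the region of a server is $F(B)$.
\end{lemma}

\begin{proof}
We first show by induction that $\cP_F$ has single-flavor capacity $F(b)$ and region $F(B)$. This is clear for a variable. The two arguments of any operation involve disjoint sets of nodes, so they can be allocated independently. For $+$, each VM lies in one of the two parts, and the totals add up. For $\min$, each VM has one piece in each part. Pieces of the same flavor can be paired arbitrarily, so an order fits exactly when it fits into both parts.

It remains to prove the ``only if'' direction. Let $b$ be the indicator vector of a set $U$. The capacity of a clutter at $b$ is positive exactly when $U$ contains a member. The members are the minimal such sets $U$, so two clutters with the same capacity function are equal.
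\end{proof}

For example, the region of a server for the pair $(C_4,K_2)$ is
\[
(B_1+B_3)\cap(B_2+B_4).
\]

\begin{proof}[Proof of Theorem \ref{theorem:dichotomy}, part 1]
By Lemmas \ref{lemma:sum} and \ref{lemma:lift}, every $R_i$ is convex, and so is their sum $R$. To compute it, we represent each set by its convex hull. The convex hull of the integer points of a rational polygon can be found in polynomial time \cite{harvey}. This handles the sets $B_v$ and the intersections. Minkowski sums are computed by merging edges in the order of their slopes. Since $G$ is fixed, each server needs a constant number of these operations. One more merge gives $\conv R$, and an order fits exactly when it lies in this polygon.
\end{proof}

\section{\texorpdfstring{$\MIX(G,g,2)$}{VMMIX(G,g,2)} for all other pairs}\label{section:hard}

Our aim is to occupy a server so that it makes a binary choice.

\begin{definition}
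A server is an \textit{$a$-switch} if every point of its region satisfies $x+y\le a$, and the points with $x+y=a$ are exactly $(a,0)$ and $(0,a)$.
\end{definition}

We build switches for three basic kinds of clutter and transfer them to all other cases through minors. \textit{Deleting} an element $v$ from a clutter discards the members that contain $v$. \textit{Contracting} $v$ removes it from every member and keeps the inclusion-minimal sets that result. In both cases $v$ leaves the ground set. A \textit{minor} is obtained by a sequence of these operations.

\begin{lemma}\label{lemma:minors}
If $(G,g)$ is not read-once, then $\cP(G,g)$ has a minor isomorphic to one of
\begin{align*}
\cJ_t&=\{\{0,1\},\dots,\{0,t\},\{1,\dots,t\}\},\quad t\ge2,\\
\cL&=\{\{1,2\},\{3,4\},\{2,3\}\},\\
\cW&=\{\{1,2\},\{3,4\},\{2,3,5\},\{1,4,5\}\}.
\end{align*}
\end{lemma}

Here $\cJ_2$ is a triangle, $\cL$ is a path, and $\cW$ consists of the source-to-sink paths of the Wheatstone bridge. This list of obstructions is known in the theory of Boolean functions \cite{stetsenko} (see also \cite{seymour}). Appendix \ref{appendix:minors} gives a short derivation.

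Fix a positive integer $M$ and let the demands be
\begin{equation}\label{formula:flavors}
d_1=(M,M+1),\qquad d_2=(M+1,M).
\end{equation}
For $1\le h\le M$ we use the following nodes of \textit{size} $h$. A \textit{neutral} node has free resources $h\cdot(M+1,M+1)$. A \textit{$j$-biased} node has free resources $h\cdot d_j$. A node of size $h$ is \textit{full} if $h$ VMs use it.

\begin{lemma}\label{lemma:nodes}
A neutral node of size $h$ can serve a set of VMs if and only if there are at most $h$ of them. A $j$-biased node of size $h$ can serve them if and only if there are at most $h-1$ of them, or there are $h$ and all have flavor $j$.
\end{lemma}

\begin{proof}
A set of $n=x+y$ VMs needs $(Mn+y,\,Mn+x)$. If $n>h$, one coordinate is at least $M(h+1)+1>(M+1)h$, which exceeds the free resources of any node of size $h$. If $n\le h-1$, both coordinates are at most $(M+1)(h-1)\le Mh$, which any such node can supply. If $n=h$, a neutral node always suffices, a 1-biased node suffices exactly when $y=0$, and a 2-biased node exactly when $x=0$.
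\end{proof}

\begin{lemma}\label{lemma:switch}
If $(G,g)$ is not read-once and $2\le a\le M$, then the free resources of a server can be chosen so that it is an $a$-switch for the flavors (\ref{formula:flavors}).
\end{lemma}

\begin{proof}
We first treat the clutters of Lemma \ref{lemma:minors} themselves.

\textbf{Case 1}: $\cJ_t$. Let node $0$ be 1-biased and node $1$ be 2-biased, both of size $a$. Let nodes $2,\dots,t$ be neutral of size $1$.

Put $a-1$ VMs on $\{0,1\}$. If they have flavor~1, one more VM of this flavor fits on $\{0,2\}$. If they have flavor~2, one more fits on $\{1,\dots,t\}$. So $(a,0)$ and $(0,a)$ fit.

Now consider any allocation. If $\{1,\dots,t\}$ is unused, then every VM uses node $0$. If it is used, then nodes $2,\dots,t$ are full, and every VM uses node $1$. In both cases all VMs share a biased node of size $a$. Hence there are at most $a$ of them, and if there are $a$, they have the same flavor.

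\textbf{Case 2}: $\cL$ and $\cW$. Choose the nodes as follows, omitting node $5$ for $\cL$:
\[
\begin{array}{l|ccccc}
\text{node}&1&2&3&4&5\\\hline
\text{size}&a-1&a&2&1&2\\
\text{bias}&2&1&1&2&1
\end{array}
\]
Let $n_{12},n_{34},n_{23},n_{14}$ count the VMs on the members that contain the indicated pairs. Then
\begin{equation}\label{formula:bridge}
n_{14}=0\ \text{ in }\cL,\qquad n_{14}+n_{23}\le2\ \text{ in }\cW.
\end{equation}
The order $(a,0)$ fits with $n_{12}=a-2$ and $n_{23}=2$. The order $(0,a)$ fits with $n_{12}=a-1$ and $n_{34}=1$.

Consider an allocation of $n\ge a$ VMs. Each VM uses exactly one of the nodes $1,3$, whose sizes add up to $a+1$. So at least one of these two nodes is full. The same holds for the nodes $2,4$.

Nodes $1$ and $2$ have opposite biases. If both were full, we would have $n_{12}=0$, and hence $n_{14}\ge1$ and $n_{23}\ge2$, contrary to (\ref{formula:bridge}). In the same way, nodes $3$ and $4$ are not both full. The set of full nodes among $1,\dots,4$ is therefore exactly $\{2,3\}$ or exactly $\{1,4\}$. In particular one of the nodes $1,3$ is not full, so $n=a$.

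Suppose that nodes $2$ and $3$ are full. Counting their VMs gives $n+n_{23}-n_{14}=a+2$, so $n_{14}=0$ by (\ref{formula:bridge}). Every VM then uses node $2$ or node $3$, and has flavor~1.

Suppose that nodes $1$ and $4$ are full. Counting gives $n+n_{14}-n_{23}=a$, so $n_{14}=n_{23}\le1$. If both numbers were $1$, node $5$ would be full while serving a VM of flavor~2, which is impossible. Hence $n_{23}=0$. Every VM then uses node $1$ or node $4$, and has flavor~2.

\textbf{General case}. Take a minor given by Lemma \ref{lemma:minors} and choose its nodes as above. Give the deleted nodes no free resources, and make the contracted nodes neutral of size $a$.

Every member of the minor becomes a placement after adding some contracted nodes. Those nodes can serve any $a$ VMs, so $(a,0)$ and $(0,a)$ still fit. Conversely, every placement that avoids the deleted nodes contains a member of the minor. Shrinking each VM to such a member turns an allocation of the server into an allocation of the minor with the same total. So the server is an $a$-switch.
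\end{proof}

Example (\ref{formula:example}) is Case 1 with $t=a=M=2$.

\begin{proof}[Proof of Theorem \ref{theorem:dichotomy}, part 2]
We reduce from Subset Sum \cite{karp}. Given positive integers $a_1,\dots,a_s$ with sum $A$ and a target $0\le Y\le A$, it asks whether some of the $a_i$ add up to $Y$. After doubling all numbers we may assume that $a_i\ge2$.

Set $M=\max a_i$, make server $i$ an $a_i$-switch, and ask whether $(A-Y,Y)$ fits. This order has $A$ VMs, so server $i$ must receive exactly $a_i$ of them. Its only options are $(a_i,0)$ and $(0,a_i)$. The order therefore fits if and only if the Subset Sum instance has a solution. All numbers in the construction are at most $\max(A,M(M+1))$, so the reduction is polynomial. For $r>2$ we duplicate a resource.

A 2-switch has $\nu_1=\nu_2=2$ and does not accept $(1,1)$. Finally, let $a_i=2^i$ for $i=1,\dots,s$. For $0\le y\le A$, the order $(A-y,y)$ then fits exactly when $y$ is even. There are $2^s$ such orders, and between any two of them lies an integer point outside $R$. A convex subset of $R$ contains at most one of them.
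\end{proof}

The criterion is easy to apply to the general families considered in \cite{gpp}. By Lemmas \ref{lemma:lift} and \ref{lemma:sum}, a read-once pair has no 2-switch, so it has none of the three kinds of minor.
\begin{itemize}
\item The pair $(K_n,K_k)$ is read-once only for $k=1$ and $k=n$. Otherwise we obtain $\cJ_2$ by contracting $k-2$ vertices and deleting all but three of the rest.
\item The pair $(G,K_2)$ is read-once exactly when every component of $G$ that has an edge is complete bipartite. Any other connected graph with an edge contains a triangle or an induced path on four vertices.
\end{itemize}

We close the section with two limits of the lower bound. First, binary encoding is essential, since dynamic programming over the servers takes time polynomial in $X$, $Y$ and the input length.

Second, the hardness concerns exact capacity. Every order in $\conv R$ fits after dropping at most $|\cP|$ VMs of each flavor. Indeed, merging edges by slope shows that the order is dominated by a sum of vertices of $s-1$ polygons $\conv R_i$ and a point on an edge of the remaining one. That point is a convex combination of two allocations, and we round this combination down.

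\section{\texorpdfstring{$\MIX(G,g,1)$}{VMMIX(G,g,1)}}\label{section:one}

With one resource the region can still fail to be convex. Take three pairwise linked nodes with 16 free cores each, and 2-vNUMA flavors that need 4 and 5 cores per node. Then $\nu_1=6$ and $\nu_2=4$, but the midpoint $(3,2)$ does not fit. Its ten vNUMA nodes would force some pNUMA node to serve four VMs, all of flavor~1. So Theorem \ref{theorem:one} needs a different argument.

We show that an order with enough slack always fits. For an order with little slack, the share of each server lies on one of a few parallel lines, along which one flavor can be exchanged for the other.

Let the demands be $p,q\ge1$, and call $\lambda(x,y)=px+qy$ the \textit{load} of $(x,y)$. Put $N=|\cP|$ and $m=sN$, and index the $m$ pairs (server, placement) by $e$. An allocation consists of points $z_e=(x_e,y_e)$. It remains feasible when any $z_e$ is replaced by a point of $\Z_{\ge0}^2$ with no larger load.

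For each server compute an allocation of maximum total load $L_i$. Let $z_e^*=(x_e^*,y_e^*)$ be the resulting allocation of the cluster, and let $z^*=(x^*,y^*)$ be its total. Define the \textit{slack}
\[
\Gamma=\lambda(z^*)-\lambda(X,Y).
\]
If $\Gamma<0$, the order does not fit. Otherwise $x^*\ge X$ or $y^*\ge Y$, and we name the flavors so that $x^*\ge X$.

Put $Q=\lfloor X/m\rfloor+1$. Let $\alpha/\beta$ be the last continued fraction convergent of $p/q$ whose denominator is at most $Q$. Then $\alpha\ge0$ and $\beta$ are coprime, and
\begin{equation}\label{formula:approx}
1\le\beta\le Q,\qquad|\beta p/q-\alpha|<1/Q.
\end{equation}

\begin{lemma}\label{lemma:large}
If $\Gamma\ge2mq/\beta$, then $(X,Y)$ fits.
\end{lemma}

\begin{proof}
Let $\ell_e=\lambda(z_e^*)$ and $T_e=\{z\in\Z_{\ge0}^2:\lambda(z)\le\ell_e\}$. Every point of $T=\sum_eT_e$ fits. The set $T$ contains $z^*$, and by Lemma \ref{lemma:sum} it is convex and down-closed. We construct a second point of $T$ on the other side of the line $x=X$.

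For $0\le x<\beta$, the numbers $x\alpha/\beta$ occupy all multiples of $1/\beta$ modulo $1$. By (\ref{formula:approx}), the numbers $xp/q$ differ from them by less than $1/\beta$, always in the same direction. They therefore cut the circle $\mathbb{R}/\Z$ into arcs shorter than $2/\beta$. So for each $e$ there is an integer $0\le\xi_e<\beta$ such that the fractional part of $(\ell_e-p\xi_e)/q$ is less than $2/\beta$. Define
\[
z_e'=\begin{cases}
z_e^*,&\text{if }x_e^*<\beta,\\
\left(\xi_e,\lfloor(\ell_e-p\xi_e)/q\rfloor\right),&\text{otherwise.}
\end{cases}
\]
In the second case $\xi_e<x_e^*$, so both coordinates are non-negative. In both cases $z_e'\in T_e$, its first coordinate is at most $\beta-1$, and $\lambda(z_e')\ge\ell_e-2q/\beta$.

The total $z'=(x',y')\in T$ thus satisfies
\begin{align*}
x'&\le m(\beta-1)\le X\le x^*,\\
\lambda(z')&\ge\lambda(z^*)-2mq/\beta\ge\lambda(X,Y).
\end{align*}
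The segment from $z'$ to $z^*$ contains a point with first coordinate $X$. Its load is at least $\lambda(X,Y)$, so its second coordinate is at least $Y$. Hence $(X,Y)\in\conv T$, and convexity gives $(X,Y)\in T$.
\end{proof}

\begin{lemma}\label{lemma:small}
If $0\le\Gamma<2mq/\beta$, then one can decide in polynomial time whether $(X,Y)$ fits.
\end{lemma}

\begin{proof}
Consider the integer-valued function
\[
\psi(x,y)=\alpha x+\beta y=\frac{\beta}{q}\,\lambda(x,y)+\left(\alpha-\frac{\beta p}{q}\right)x.
\]
In an allocation with total $(X,Y)$, the share $z=(x,y)$ of server $i$ satisfies $0\le x\le X$ and $L_i-\Gamma\le\lambda(z)\le L_i$. By (\ref{formula:approx}),
\begin{equation}\label{formula:lines}
|\psi(z)-\beta L_i/q|\le\beta\Gamma/q+X/Q<3m.
\end{equation}
Let $R_i'$ be the set of $z\in R_i$ with $|\psi(z)-\beta L_i/q|<3m$. By (\ref{formula:lines}), the order fits if and only if it lies in $R_1'+\dots+R_s'$. Each $R_i'$ is contained in at most $6m$ level lines of $\psi$.

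Consecutive integer points of a level line differ by $\pm(\beta,-\alpha)$. Choose the sign so that the resulting vector $\delta$ has $\lambda(\delta)\le0$. One coordinate of $\delta$ is negative and the other is non-negative. The rest of the proof is symmetric in the two coordinates, so we write $\delta=(-u,w)$ with $u\ge1$ and $w\ge0$. Then
\begin{equation}\label{formula:exchange}
z=(x,y)\in R_i',\ \ x\ge Nu\quad\Longrightarrow\quad z+\delta\in R_i'.
\end{equation}
Indeed, one of the $N$ placements carries at least $u$ VMs of flavor~1. Replacing $u$ of them with $w$ VMs of flavor~2 does not increase its load and does not change $\psi$.

Call a point of $R_i'$ a \textit{start} if its first coordinate is less than $Nu$. The \textit{run} of a start $z$ is the set $\{z-j\delta:\ j=0,\dots,\rho\}$, where the \textit{length} $\rho$ is the largest number for which this set lies in $R_i'$. By repeated use of (\ref{formula:exchange}), $R_i'$ is the union of its runs.

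All runs can be computed in polynomial time. Each level line has $N$ integer points with $0\le x<Nu$. We find them with the extended Euclidean algorithm and test each for membership in $R_i$. For a start $z$ we then test $z-j\delta$ for all $j<N$. If one of these tests fails, the length is known. Otherwise (\ref{formula:exchange}) shows that membership is monotone in $j$, and we find $\rho\le L_i$ by binary search.

Choose one run for each server. Their Minkowski sum is $\{z-j\delta:\ j=0,\dots,\rho\}$, where $z$ is the sum of the starts and $\rho$ is the sum of the lengths. So it suffices to know the largest total length for each possible sum of starts. We compute these values by dynamic programming, adding one server at a time.

A sum of starts of the first $i$ servers lies on one of at most $6mi$ level lines, and its first coordinate is less than $iNu$. The table therefore has at most $6mi\cdot iN\le6s^3N^2$ entries at each step. The order fits if and only if the final table has an entry $(z,\rho)$ with $(X,Y)=z-j\delta$ for an integer $0\le j\le\rho$.
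\end{proof}

Lemmas \ref{lemma:large} and \ref{lemma:small} together prove Theorem \ref{theorem:one}.

\section{\texorpdfstring{$\MIX(G,g_1,g_2,2)$}{VMMIX(G,g1,g2,2)}}\label{section:shapes}

Now let flavor $j$ have its own vNUMA graph $g_j$, so that its VMs use the placements $\cP(G,g_j)$. Denote the resulting problem by $\MIX(G,g_1,g_2,r)$. It can be hard even when both $(G,g_1)$ and $(G,g_2)$ are read-once.

\begin{theorem}\label{theorem:shapes}
If some placement of $g_2$ contains two distinct placements of $g_1$, then $\MIX(G,g_1,g_2,2)$ is NP-complete.
\end{theorem}

\begin{proof}
Let $S$ be such a placement of $g_2$, containing the placements $S_1\ne S_2$ of $g_1$. Give the nodes outside $S$ no free resources. Then every VM of flavor~2 uses all of $S$.

Pick $v\in S_1\setminus S_2$. The set $(S\setminus S_1)\cup\{v\}$ meets every placement of $g_1$ inside $S$. Let $T$ be a minimal subset of it with this property, and put $k=|T|$. Since $T$ contains $v$ and a vertex of $S_2$, we have $k\ge2$.

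Given $a\ge1$, use the demands (\ref{formula:flavors}) with $M\ge ka$. Make one node of $T$ 1-biased of size $a+1$, and another one 2-biased of size $a$. Make the other nodes of $T$ neutral of size $a$, and the nodes of $S\setminus T$ neutral of size $ka$.

Suppose that $(x,y)$ fits. Then $y\le a$, and the nodes of $T$ serve at least $x+ky$ vNUMA nodes in total. The 1-biased node can be full only if $y=0$, and the 2-biased node only if $y=a$. Hence $x+ky\le ka$, and equality is possible only at $(ka,0)$ and $(0,a)$.

The order $(0,a)$ clearly fits. By minimality, each node of $T$ lies in a placement of $g_1$ inside $S$ that avoids the rest of $T$. Using these placements, we allocate $(a+1)+(a-1)+(k-2)a=ka$ VMs of flavor~1.

Given a Subset Sum instance, build one such server for each $a_i$, with $M=k\max a_i$. The order $(k(A-Y),Y)$ forces equality on every server. It therefore fits if and only if some of the $a_i$ add up to $Y$.
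\end{proof}

The theorem applies to 1-vNUMA and 2-vNUMA flavors on dual-socket servers. It also applies whenever two rows of Table \ref{table:pairs} share the same $G$: to $K_2$ with $K_3$ on $K_4$, and to $K_2$ with $C_4$ on either 8-pNUMA topology.

\section{Related work}

The model, the function $\VMCAP$ and the formulas in Table \ref{table:pairs} come from \cite{gpp}, which computes capacity for one flavor at a time. Systems with many flavors use approximate methods. Kerveros \cite{kerveros} performs admission control with per-type counts of allocable VMs and converts between the types. Reorganization of multi-NUMA clusters has been approached by a greedy heuristic \cite{zhu} and by column generation \cite{sun}. As noted in \cite{gpp}, reorganization is NP-hard in general. Theorem \ref{theorem:dichotomy} identifies the topologies on which it remains hard when all movable VMs are identical and have the same vNUMA graph as the target flavor.

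Without NUMA constraints, our problem belongs to high-multiplicity scheduling. The closest algorithm is that of McCormick, Smallwood and Spieksma \cite{mss}. It handles two job lengths in polynomial time, including on machines with different deadlines and on unrelated machines. We claim no novelty for Lemma \ref{lemma:sum}. Theorem \ref{theorem:one} extends the result for different deadlines to jobs that occupy several nodes of a server at once, where convexity fails. Goemans and Rothvoss \cite{gr} handle any constant number of job types on a constant number of machine types. That result does not cover our clusters, in which every server may have different free resources.

The closest lower bounds are due to Kouteck\'y and Zink \cite{kz}. They prove NP-hardness for six job types on uniformly related machines and for four on unrelated machines. Their reduction also uses one machine per input number and job sizes that differ by one. Our switches reach two job types, which is the smallest possible number unless $\mathrm{P}=\mathrm{NP}$. To do so they have to use the topology, since independent nodes form a read-once pair.

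Read-once Boolean functions were characterized by Gurvich \cite{gurvich} and by Karchmer, Linial, Newman, Saks and Wigderson \cite{klnsw}. The minimal obstructions are due to Stetsenko \cite{stetsenko}, and $\cJ_t$ and $\cL$ are also Seymour's excluded minors for binary clutters \cite{seymour}. What we add is that each monotone obstruction supports a switch, which makes read-once formulas the exact boundary of tractability.

\section{Conclusion}

We classified the exact cluster capacity problem for two flavors with a common vNUMA graph, for every fixed pair of topologies and every number of resources. With one resource it is always polynomial. With two or more it is polynomial for read-once pairs and NP-complete, under binary encoding, for all others.

For the three read-once pairs of \cite{gpp}, the existing formulas can be evaluated on polygons, and linear interpolation between two dashboard values is always safe. For the other four pairs, interpolation can fail on a single server and an order of two VMs.

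For flavors with different vNUMA graphs, Theorem \ref{theorem:shapes} gives only a sufficient condition for hardness. We leave open the full classification in that setting, including the case of one resource, where the exchange (\ref{formula:exchange}) is no longer available.

\section{Appendix}

\subsection{Proof of Lemma \ref{lemma:minors}}\label{appendix:minors}

A \textit{transversal} of a clutter is a set that meets every member. Call a clutter \textit{bad} if some member and some minimal transversal share at least two elements. We use the following theorem \cite{gurvich,klnsw}: a non-constant monotone Boolean function has an AND/OR formula without repeated variables if and only if the clutter of its minimal true sets is not bad. The clutters of such formulas are exactly the clutters $\cP_F$. By Lemma \ref{lemma:lift}, $\cP(G,g)$ is therefore bad. Let $\mathcal H$ be a bad minor of it with the smallest ground set.

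Let $S$ be a member and $T$ a minimal transversal of $\mathcal H$ with $|S\cap T|\ge2$. If $v\in S\setminus T$, then after contracting $v$ the set $S\setminus\{v\}$ is a member and $T$ is a minimal transversal. If $v\in T\setminus S$, then after deleting $v$ the set $S$ is a member and $T\setminus\{v\}$ is a minimal transversal. Both contradict the choice of $\mathcal H$. Hence, for all members $S$ and minimal transversals $T$,
\begin{equation}\label{formula:equal}
|S\cap T|\ge2\quad\Longrightarrow\quad S=T.
\end{equation}

Fix a set $I$ with $|I|\ge2$ that is both a member and a minimal transversal, and let $D$ be its complement in the ground set. By (\ref{formula:equal}), every other member meets $I$ in exactly one element. For $U\subseteq D$ put
\[
Z(U)=\{i\in I:\ U\cup\{i\}\text{ contains a member}\}.
\]
The map $Z$ is monotone, with $Z(\emptyset)=\emptyset$ and $Z(D)=I$. In particular $D\ne\emptyset$. The members other than $I$ are the sets $U\cup\{i\}$ where $U$ is minimal with $i\in Z(U)$.

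We claim that $|Z(U)|=1$ whenever $\emptyset\ne U\subsetneq D$. If $Z(U)=\emptyset$, contract $U$. If $Z(U)=I$, delete $D\setminus U$. In both cases $I$ remains a member and a minimal transversal, contrary to the choice of $\mathcal H$. So $\emptyset\ne Z(U)\ne I$. The set $Z(U)\cup(D\setminus U)$ is then a transversal. Any minimal transversal inside it contains all of $Z(U)$ and differs from $I$. Now (\ref{formula:equal}) proves the claim.

\textbf{Case 1}: $D=\{w\}$. The members are $I$ and the pairs $\{w,i\}$ for $i\in I$. This is $\cJ_{|I|}$.

\textbf{Case 2}: $|D|\ge2$, and $Z$ has the same value $\{i\}$ on all non-empty proper subsets of $D$. This always holds for $|D|\ge3$, because then $Z(\{w\})=Z(\{w,w'\})=Z(\{w'\})$ for all $w,w'\in D$. The members are $I$, the pairs $\{i,w\}$ for $w\in D$, and the sets $D\cup\{j\}$ for $j\in I\setminus\{i\}$. If $|I|=2$, this is $\cJ_{|D|+1}$. Otherwise we contract one element of $I\setminus\{i\}$ and delete the others, which gives $\cJ_{|D|}$.

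\textbf{Case 3}: $D=\{w,w'\}$, $Z(\{w\})=\{i\}$ and $Z(\{w'\})=\{j\}$ with $i\ne j$. The members are $I$, $\{i,w\}$, $\{j,w'\}$, and the sets $\{l,w,w'\}$ for $l\in I\setminus\{i,j\}$. This is $\cL$ if $|I|=2$ and $\cW$ if $|I|=3$. If $|I|\ge4$, we contract one element of $I\setminus\{i,j\}$ and delete the others, which gives $\cL$. \qed

\end{document}
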